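# BOUNDEDNESS OF THE SUPERIORIZED ACCELERATED CYCLIC SUBGRADIENT METHOD ON INCONSISTENT LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the superiorized accelerated cyclic subgradient projections method, with one block and no constraint set, for $m$ affine subspaces without a common point. Its extrapolation factor then has a pole, and for relaxation parameters $\lambda<1/2$ every such system has unbounded iterates. We prove that enough over-relaxation removes this instability. If $0<1-\lambda\le 1/(12m^2\,5000^n)$, where $n$ is the rank, then all well-defined sequences with summable perturbations are bounded, and their error is eventually at most a multiple of the noise level. This threshold does not depend on the coefficients, their conditioning or their order. Any such threshold must tend to $1$ as $m\to\infty$, already in the plane. The iterates never converge, but a weighted mean of any bounded sequence converges to the limit of the unaccelerated method.

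**Keywords.** Cyclic subgradient projections method; Inconsistent linear system; Over-relaxation; Semiconvergence; Superiorization.

## 1. INTRODUCTION

Let $C_1,\dots,C_m$ be closed convex subsets of $\mathbb R^n$. The convex feasibility problem asks for a point that lies in all of them. When the sets come from measurements, noise may leave no such point. We consider linear problems of this kind: the $C_i$ are nonempty proper affine subspaces and $\bigcap_iC_i=\emptyset$.

Take $g_i(x)=\operatorname{dist}(x,C_i)$, whose subgradient projection is the metric projection $P_i$. For a single equation, $g_i(x)=|\langle a_i,x\rangle-b_i|$ gives the same operator. The *sweep* from $x$ is $x_{(0)}=x$, $x_{(r)}=P_rx_{(r-1)}$. Put

$$v(x)=x-x_{(m)},\qquad \psi(x)=\|v(x)\|^2+\sum_{r=1}^m\|x_{(r)}-x_{(r-1)}\|^2. \tag{1.1}$$

The accelerated cyclic subgradient projections (ACSP) operator of Nikazad and Abbasi [12], with $\lambda\in(0,1)$, is

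$$T(x)=x-\sigma(x)v(x),\qquad \sigma(x)=\lambda\,\frac{\psi(x)}{\|v(x)\|^2}. \tag{1.2}$$

Its superiorized version [2] is

$$x^{k+1}=T(w^k),\qquad w^k=x^k+e^k,\qquad \sum_k\|e^k\|<\infty. \tag{1.3}$$

We consider only well-defined sequences, those with $v(w^k)\ne0$ for all $k$.

The step (1.2) goes back to De Pierro [7]. For $\lambda=1/2$ it is the Gearhart–Koshy line search [8, 16], so $\lambda>1/2$ means over-relaxation. The convergence results in [2, 4, 6, 9, 12, 16] all assume consistency. On inconsistent linear systems the unaccelerated sweeps still converge [17]. Products of relaxed projections with parameters bounded away from $2$ stay bounded [3, 5, 11], also under perturbations [15]. These results do not cover (1.2), because at the limit of the sweeps $v$ vanishes while $\psi$ does not.

Abbasi and Nikazad [2] prove convergence of a block version of (1.3) for consistent problems. They also run it on noisy data with $\lambda=0.99$, and observe that superiorization controls semiconvergence. This suggests a question which we have not found in the literature: *can a choice of $\lambda$ near $1$ keep ACSP away from its pole on every inconsistent linear system, however ill-conditioned?*

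We show that it can. For each $m$ there is a threshold below $1$, above which all sequences (1.3) are bounded for all systems of $m$ linear equations. We also show that summable perturbations cannot remove the remaining oscillation. The closest work we know concerns relaxed steepest descent on positive definite quadratics [14] and the non-convergence of Polyak steps with a wrong optimal value [13]. Here the iteration matrix is in general not normal, and the threshold is uniform over all such matrices.

Our setting differs from the experiment in [2], which uses squared residuals, five blocks and a box constraint. We make no claim about that experiment.

### 1.1. Organization.

Subsection 1.2 derives an energy identity. In Section 2 we show that the pole has no infinite chain of preimages, deduce boundedness, and describe the bounded sequences. Section 3 gives examples showing that the restrictions on $\lambda$ and on the number of blocks cannot be dropped.

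### 1.2. Preliminaries.

Let $L_i$ be the direction space of $C_i$ and $\Pi_i$ the orthogonal projector onto $L_i$. The operator $T$ commutes with translations in $\bigcap_iL_i$ and does not change the component in that space. This component of $x^k$ therefore converges, and we discard it. Thus **we assume $\bigcap_iL_i=\{0\}$, so that $n$ is the rank of the system.** For $m$ single equations we have $n\le m$.

The linear part of $v$ is $M=I-\Pi_m\cdots\Pi_1$. By the Pythagorean theorem, the quadratic part of $\psi$ is

$$\|Mu\|^2+\|u\|^2-\|u-Mu\|^2=2\langle u,Mu\rangle .$$

It is a sum of squares which vanishes only on $\bigcap_iL_i$, so it is positive definite. Hence $v(x)=M(x-x^*)$ for a unique point $x^*$, the limit of the unaccelerated sweeps. We write

$$c=\psi(x^*),\qquad \delta=1-\lambda .$$

Inconsistency is equivalent to $c>0$. Note also that $\sigma\ge\lambda$ and $\|M\|\le2$.

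**Lemma 1.1.** *There is a point $\hat x$ such that, for all $x$,*

$$\psi(x)=c+2\langle x-\hat x,v(x)\rangle, \tag{1.4}$$

$$\psi(x)\ge c/(3m^2), \tag{1.5}$$

*and, for all $x\ne x^*$,*

$$\|T(x)-\hat x\|^2=\|x-\hat x\|^2+\sigma(x)\big(c-\delta\psi(x)\big), \tag{1.6}$$

$$\|T(x)-\hat x\|\ge(2\lambda-1)\|x-\hat x\|. \tag{1.7}$$

*Proof.* The function $\psi(x)-c-2\langle x-x^*,v(x)\rangle$ is affine and vanishes at $x^*$. Since $M$ is invertible, it equals $2\langle x^*-\hat x,v(x)\rangle$ for a unique $\hat x$. This gives (1.4). Expanding the left side of (1.6), and using (1.4) and $\sigma\|v\|^2=\lambda\psi$, gives (1.6).

Let $a=\|x-\hat x\|$ and $b=\|T(x)-\hat x\|$. Since $\lambda\sigma\psi=\|T(x)-x\|^2\le(a+b)^2$, identity (1.6) yields $a^2-b^2\le(\delta/\lambda)(a+b)^2$. This implies (1.7).

For (1.5), let $z_0,\dots,z_m=z_0$ be the sweep from $x^*$ and put $u_r=z_{r-1}-z_r$. Then $u_r\perp L_r$, $\sum u_r=0$, $\sum\|u_r\|^2=c$ and $\sum\langle u_r,z_r\rangle=-c/2$. Since $x_{(r)}-z_r\in L_r$,

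$$\frac c2=-\sum_r\langle u_r,x_{(r)}-x\rangle\le\sqrt c\,\Big(\sum_r r\,\psi(x)\Big)^{1/2}.$$

Thus $c\le2m(m+1)\psi(x)\le3m^2\psi(x)$, because $m\ge2$. □

## 2. MAIN RESULTS

A *backward orbit* is an infinite sequence $y^0=x^*,y^1,y^2,\dots$ with $y^k\ne x^*$ and $T(y^k)=y^{k-1}$ for all $k\ge1$.

Let $\kappa$ be the ratio of the largest to the smallest real eigenvalue of $M$. These eigenvalues are positive, and $1$ is among them because $Mu=u$ for $u\perp L_1$. Our hypothesis is

$$0<1-\lambda\le\frac1{12m^2\Gamma},\qquad \Gamma=\min\{5000^n,\ 50n^2\kappa\}. \tag{2.1}$$

By (1.6), the distance to $\hat x$ decreases along a backward orbit as long as $\delta\psi<c$. The difficulty is to bound $\psi$ without reference to $\kappa$. We do so one group of eigenvalues at a time, from the smallest to the largest. The coordinates below are those of Livšic's triangular model of a dissipative operator [10], which we derive directly.

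**Theorem 2.1.** *If (2.1) holds, there is no backward orbit.*

*Proof.* Suppose that $(y^k)$ is a backward orbit, and put $\sigma_k=\sigma(y^k)$ for $k\ge1$.

*Step 1: Triangular coordinates.* Let $X$ be the span of the vectors $y^k-x^*$, and let $d=\dim X\le n$. From

$$(I-\sigma_kM)(y^k-x^*)=y^{k-1}-x^*$$

we see that $X$ is invariant under $M$. We also see that $y^k-x^*$ is annihilated by $\prod_{j\le k}(I-\sigma_jM)$. Hence $M|_X$ has only real eigenvalues. By Schur's theorem, $X$ has an orthonormal basis in which $M|_X$ is lower triangular, with diagonal $0<\mu_1\le\dots\le\mu_d$.

Use this basis for coordinates $\xi$ on $x^*+X$, with origin at the projection of $\hat x$ onto $x^*+X$. On this affine space $v$ takes values in $X$, and its $i$-th coordinate $v_i$ depends only on $\xi_1,\dots,\xi_i$. By (1.4), $\psi=c+2\sum_i\xi_iv_i$. Define $\psi_r(\xi)=\psi(\xi_1,\dots,\xi_r,0,\dots,0)$ and $\rho_r=\sqrt{\psi_r}$. Then

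$$\psi_0=c,\qquad\psi_d=\psi,\qquad\psi_i-\psi_{i-1}=2\xi_iv_i,\qquad \psi_r\ge\frac c{3m^2}. \tag{2.2}$$

By (1.1), $\psi$ is the squared norm of an affine map. So $\psi_r=\|o_r\|^2$, where $o_r=o_0+\sum_{i\le r}\xi_ib_i$ for fixed vectors $o_0,b_i$ with $\|b_i\|^2=2\mu_i$. Comparison with (2.2) gives $2v_i=\langle b_i,o_{i-1}+o_i\rangle$. Consequently,

$$v_i^2\le\mu_i(\psi_{i-1}+\psi_i), \tag{2.3}$$

$$|\rho_i-\rho_{i-1}|\le\sqrt{2\mu_i}\,|\xi_i|\le\rho_{i-1}+\rho_i. \tag{2.4}$$

Dividing $|\psi_i-\psi_{i-1}|=2|\xi_i||v_i|$ by $\rho_{i-1}+\rho_i$ and using (2.4), we also get

$$|\rho_i-\rho_{i-1}|\le\sqrt{2/\mu_i}\,|v_i|. \tag{2.5}$$

A superscript $k$ will denote evaluation at $y^k$. Put

$$s_r=\sum_{i\le r}\mu_i,\qquad \tau_r=\sum_{i>r}\frac1{\mu_i},\qquad W_r=\sum_{i>r}\xi_i^2 .$$

Since $\xi^k-\xi^{k-1}=\sigma_kv^k$,

$$(\xi_i^k)^2-(\xi_i^{k-1})^2=\sigma_k(\psi_i^k-\psi_{i-1}^k)-\sigma_k^2(v_i^k)^2. \tag{2.6}$$

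Summing over $i>r$ and using $\sigma_k\|v^k\|^2=\lambda\psi^k$, we obtain

$$W_r^k-W_r^{k-1}=\sigma_k\Big(\delta\psi^k-\psi_r^k+\sigma_k\sum_{i\le r}(v_i^k)^2\Big). \tag{2.7}$$

*Step 2: Grouping the eigenvalues.* We claim that there are indices $0=r_0<\dots<r_J=d$ such that

$$s_{r_j}\tau_{r_j}\le\frac1{32}\ \text{ for all } j,\qquad \prod_{j=0}^{J-1}\big(2+48\,s_{r_{j+1}}\tau_{r_j}\big)\le\Gamma. \tag{2.8}$$

If $\Gamma=50n^2\kappa$, take $J=1$ and use $s_d\tau_0\le n^2\kappa$.

Otherwise, call $r\in\{0,\dots,d\}$ a *cut* if $\mu_l\ge34^{\,l-i}\mu_i$ whenever $i\le r<l$. Let the $r_j$ be all the cuts, which include $0$ and $d$. Summing two geometric series gives $s_r\tau_r\le34/33^2<1/32$ at each cut.

Let $r<r'$ be consecutive cuts and $q=r'-r$. Since $s_r\le\mu_{r+1}/33$ and $\tau_{r'}\le1/(33\mu_{r'})$,

$$s_{r'}\tau_r\le\Big(q+\frac1{33}\Big)^2\frac{\mu_{r'}}{\mu_{r+1}} .$$

Each integer strictly between $r$ and $r'$ lies in an integer interval $[i,l)$ with $\mu_l<34^{\,l-i}\mu_i$. Such an interval contains no cut. A minimal subcover by these intervals covers each of the $q-1$ integers at most twice. Hence $\mu_{r'}/\mu_{r+1}\le34^{2(q-1)}$. Using $q^2\le4^{q-1}$, we get

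$$2+48\,s_{r'}\tau_r\le54\cdot4624^{\,q-1}\le5000^{\,q}.$$

Multiplying over consecutive cuts proves (2.8).

*Step 3: Long steps.* Fix $r<d$. Call an index $k$ *$r$-long* if $k=0$ or $\sigma_k\ge8\tau_r$. At such an index $2\tau_r\|v^k\|^2\le\psi^k/4$, since $v^0=0$ and $\sigma_k\|v^k\|^2\le\psi^k$. By (2.5) and the Cauchy–Schwarz inequality,

$$\rho_j^k\le\rho_r^k+\tfrac12\rho_d^k\qquad(r\le j\le d).$$

Taking $j=d$ first, we find $\rho_j^k\le2\rho_r^k$ for all these $j$. Now (2.4) gives $(\xi_j^k)^2\le8\psi_r^k/\mu_j$ for $j>r$. Therefore

$$W_r^k\le8\tau_r\psi_r^k\qquad\text{if $k$ is $r$-long.} \tag{2.9}$$

*Step 4: A bound for $\psi$.* We prove $\psi^K\le2\Gamma c$ by induction on $K$. It holds for $K=0$. Assume it for all $k<K$. By (2.1) and (2.2),

$$\delta\psi^k\le\tfrac12\psi_r^k\qquad(k<K,\ 0\le r\le d). \tag{2.10}$$

Define

$$E_r=\delta\psi^K+\max_{k\le K}\Big(\psi_r^k+2\sum_{j\le r}s_j(\xi_j^k)^2\Big).$$

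Let $r<r'$ be consecutive indices from (2.8), and let $k\le K$. Let $a\le k$ be the last $r$-long index, and put $I_i=\sum_{l=a+1}^k\sigma_l\psi_i^l$. Summing (2.6) over the indices in $(a,k]$ gives $I_{i-1}\le I_i+(\xi_i^a)^2$. Thus, for $1\le i\le r$, both $I_{i-1}$ and $I_i$ are at most $I_r+\sum_{j=i}^r(\xi_j^a)^2$. By (2.3),

$$\sum_{l=a+1}^k\sigma_l\sum_{i\le r}(v_i^l)^2\le2s_rI_r+2\sum_{j\le r}s_j(\xi_j^a)^2. \tag{2.11}$$

Every $l\in(a,k]$ has $\sigma_l<8\tau_r$. Sum (2.7) over these $l$, using (2.10) when $l<K$. With (2.11), this gives

$$W_r^k\le W_r^a+8\tau_r\delta\psi^K+\Big(16\,s_r\tau_r-\frac12\Big)I_r+16\tau_r\sum_{j\le r}s_j(\xi_j^a)^2 .$$

The coefficient of $I_r$ is nonpositive by (2.8). Applying (2.9) at $a$, we conclude that

$$W_r^k\le8\tau_rE_r\qquad(k\le K).$$

Next, (2.4) gives $\rho_{r'}\le\rho_r+\sqrt{2s_{r'}W_r}$, and hence $\psi_{r'}\le2\psi_r+4s_{r'}W_r$. Also $\sum_{r<j\le r'}s_j\xi_j^2\le s_{r'}W_r$. Therefore

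$$E_{r'}\le(2+48\,s_{r'}\tau_r)\,E_r .$$

By (2.8),

$$\psi^K\le E_d\le\Gamma E_0=\Gamma(c+\delta\psi^K).$$

Since $\Gamma\delta\le1/2$, we obtain $\psi^K\le2\Gamma c$, which completes the induction.

*Step 5: Conclusion.* We now have $\delta\psi^k\le c/2$ for all $k$. Formula (2.7) with $r=0$ gives $W_0^k\le W_0^{k-1}-\lambda c/2$ for all $k\ge1$. This is impossible, since $W_0\ge0$. □

The following is our main theorem.

**Theorem 2.2.** *Assume (2.1). Then every sequence (1.3) is bounded, and*

$$\limsup_{k\to\infty}\|x^k-x^*\|\le K\sqrt c,$$

*where $K$ depends only on $\lambda$ and $(L_1,\dots,L_m)$. If a point $x^\dagger$ lies within $\varepsilon$ of every $C_i$, then $\limsup_k\|x^k-x^\dagger\|\le K'\varepsilon$, where $K'$ has the same dependence.*

*Proof.* Fix $\lambda$ and the $L_i$. By translation and scaling we may assume $x^*=0$ and $c=1$. Then each $C_i$ meets the ball of radius $m$ about $0$. The normalized systems therefore form a compact family, on which $\hat x$ and the coefficients of $\psi$ depend continuously.

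We claim that there is $\eta>0$ such that every sequence (1.3), for every normalized system, satisfies $\|w^k\|\ge\eta$ for all large $k$. Otherwise, for each $\nu\ge1$ there are a system, a sequence and an index $k_\nu\ge\nu$ with

$$\|w_\nu^{k_\nu}\|<1/\nu,\qquad \|e_\nu^k\|\le1/\nu\quad(k\ge k_\nu-\nu).$$

Since $\lambda>1/2$, inequality (1.7) shows by induction on $i$ that $w_\nu^{k_\nu-i}$ is bounded in $\nu$. Pass to a diagonal subsequence along which the systems converge and $w_\nu^{k_\nu-i}\to y^i$ for every $i$. Then $y^0=0$.

For $i\ge1$ we have $y^i\ne0$. Indeed, otherwise the length $\lambda\psi/\|v\|$ of the step from $w_\nu^{k_\nu-i}$ would tend to infinity, whereas $w_\nu^{k_\nu-i+1}$ converges. By continuity, $T(y^i)=y^{i-1}$ for the limiting system. This contradicts Theorem 2.1 and proves the claim.

The quadratic part of $\psi$ is positive definite and $\sigma\ge\lambda$. So (1.6) provides $R>0$ and $q<1$ such that $\|T(w)-\hat x\|\le q\|w-\hat x\|$ whenever $\|w-\hat x\|\ge R$. If $\|w-\hat x\|\le R$ and $\|w\|\ge\eta$, then $\|T(w)-\hat x\|\le R'$ for some $R'$. These constants are uniform over the family. Thus, for large $k$,

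$$\|x^{k+1}-\hat x\|\le\max\big\{R',\ q(\|x^k-\hat x\|+\|e^k\|)\big\},$$

and $\limsup_k\|x^k-\hat x\|\le R'$. The first assertion follows.

For the second, the sweep from $x^\dagger$ stays within $m\varepsilon$ of $x^\dagger$. Hence $\|x^\dagger-x^*\|\le m\|M^{-1}\|\varepsilon$ and $\psi(x^\dagger)=O(\varepsilon^2)$. By (1.5), $c=O(\varepsilon^2)$. □

The next theorem describes what remains after semiconvergence. It does not require (2.1).

**Theorem 2.3.** *Let $\lambda\in(0,1)$ and let $(x^k)$ be a bounded sequence (1.3). Put $\sigma_k=\sigma(w^k)$ and $S_N=\sum_{k<N}\sigma_k$. Then*

$$\frac1{S_N}\sum_{k<N}\sigma_kw^k=x^*+O(1/N), \tag{2.12}$$

$$\frac2{S_N}\sum_{k<N}\sigma_k\big\langle w^k-x^*,M(w^k-x^*)\big\rangle=\frac{\lambda c}{1-\lambda}+O(1/N). \tag{2.13}$$

*Consequently, every sequence (1.3), bounded or not, satisfies*

$$\limsup_{k\to\infty}\|x^k-z\|^2\ge\|x^*-z\|^2+\frac{\lambda c}{4(1-\lambda)}\qquad\text{for every } z. \tag{2.14}$$

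*Proof.* We have $S_N\ge\lambda N$ and

$$\sum_{k<N}\sigma_kv(w^k)=x^0-x^N+\sum_{k<N}e^k=O(1).$$

Applying $M^{-1}$ gives (2.12). Summing (1.6), and using boundedness and summability, gives $\sum_{k<N}\sigma_k(c-\delta\psi(w^k))=O(1)$. Substituting (1.4) and (2.12) into this yields (2.13).

Since $\|M\|\le2$, the weighted mean of $\|w^k-x^*\|^2$ is at least $\lambda c/(4\delta)-o(1)$. By (2.12), the weighted mean of $\|w^k-z\|^2$ exceeds it by $\|x^*-z\|^2+o(1)$. This proves (2.14) for bounded sequences, and it is trivial for unbounded ones. □

Thus no summable perturbation makes the iterates converge, and the oscillation grows as $\lambda\to1$. The mean in (2.12) removes it without knowledge of the noise level.

We now turn to the block version of [2]. There $T$ in (1.3) is replaced by $U=T_p\cdots T_1$, where $T_j$ is the operator (1.2) of a block $B_j$, and the blocks cover $\{1,\dots,m\}$. If a block is consistent, $T_j$ is the identity on its solution set and has no pole.

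**Proposition 2.1.** *If the sets of each block have a common point, then every superiorized block sequence is bounded, for every $\lambda\in(0,1)$.*

*Proof.* Let $z_j$ be a common point for $B_j$. Then $T_j(x)=z_j+T_j^0(x-z_j)$, where $T_j^0$ is the operator of the subspaces $L_i$, $i\in B_j$. The map $T_j^0$ is positively homogeneous. The computation of (1.6) with $c=0$ shows that it fixes each point of $\bigcap_{i\in B_j}L_i$ and moves every other point strictly closer to all points of that space. In particular, it is continuous.

By compactness, $\|T_p^0\cdots T_1^0(x)\|\le q\|x\|$ for some $q<1$. Now $U(x)$ is continuous and positively homogeneous in $(x,z_1,\dots,z_p)$. Hence $\|U(x)\|\le\frac{1+q}2\|x\|$ for large $\|x\|$, and $U$ is bounded on bounded sets. The assertion follows. □

## 3. EXAMPLES

All the examples in this section are exact.

### 3.1. Under-relaxation.

**Example 3.1.** *Let $0<\lambda<1/2$. For every inconsistent system there is a line such that the unperturbed sequence from almost every point of it is unbounded.*

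Take a unit vector $a\perp L_1$ and put $\gamma=\langle x^*-P_1x^*,a\rangle$, so that $\gamma^2\le c$. Then $v(x^*+ta)=ta$ and $\psi(x^*+ta)=2t^2+2\gamma t+c$. On the line $x^*+\mathbb Ra$ the operator $T$ acts by

$$t\mapsto(1-2\lambda)t-2\lambda\gamma-\frac{\lambda c}t .$$

This is a transformation of Boole's type. It maps the upper half-plane into itself and fixes $\omega=\frac12\big(-\gamma+i\sqrt{2c-\gamma^2}\big)$. The substitution $(t-\omega)/(t-\bar\omega)$ turns it into a Blaschke product of degree two fixing $0$.

An inner function that fixes $0$ and is not a rotation preserves Lebesgue measure on the circle and is ergodic [1]. By Birkhoff's theorem, almost every orbit is distributed according to the Cauchy law with centre $\operatorname{Re}\omega$ and scale $\operatorname{Im}\omega$. Such an orbit is unbounded.

### 3.2. Over-relaxation.

We need a partial converse of the argument in Theorem 2.2.

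**Lemma 3.1.** *If there is a backward orbit with $\|y^k\|\to\infty$, then there are unbounded sequences (1.3) with $\sum_k\|e^k\|$ arbitrarily small.*

*Proof.* Let $x^*=0$ and let $\|y\|=R$ be large. For $\omega\ge R^{3/2}$ put $x=(I-\omega M)^{-1}y$. Then $x\ne0$, $\|x\|=O(R/\omega)$ and $\omega\|Mx\|^2=\|x-y\|^2/\omega$.

The last quantity is of order $R^{1/2}$ at $\omega=R^{3/2}$, and it tends to $0$ as $\omega\to\infty$. Meanwhile $\psi(x)$ stays near $c$. So $\omega\|Mx\|^2=\lambda\psi(x)$ for some $\omega$, that is, $T(x)=y$. Hence distant points have preimages arbitrarily close to $0$.

Start at $0$, and perturb to such a preimage of a distant $y^k$. Then follow the orbit down to $0$ without perturbation. Repeat with rapidly increasing $k$. □

**Example 3.2.** *Let $1/2<\lambda<1$ and $N\ge3200/\delta^3$. Take the side lines of a regular $N$-gon in cyclic order, and repeat the first line at the end. Then there are unbounded sequences (1.3) with arbitrarily small total perturbation.*

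Let the inradius be $1$, and put $\phi=2\pi/N$, $q=\cos\phi$ and $\mu=1-q^N$. Then $\mu\le2\pi^2/N\le\delta^3/160$.

Measure the position $s$ on each line from the midpoint of its side, in the direction of the cyclic order. Projection onto the next line sends $s$ to $qs-\sin\phi$, and has length $|s\sin\phi+q-1|$. The fixed position is $-\cot(\phi/2)$.

Write the components of $x-x^*$ along and normal to the first line as $2t/\sin\phi$ and $2\mu\zeta/\sin\phi$. The steps of the sweep after the first then have lengths $2|tq^r-1|$ for $0\le r<N$. Therefore

$$T(t,\zeta)=\big((1-\sigma\mu)t,\ (1-\sigma)\zeta\big),\qquad \sigma=\lambda\Big(1+\frac{\zeta^2+h(t)}{\zeta^2+t^2}\Big),$$

where

$$h(t)=\frac{\sin^2\phi}{\mu^2}\sum_{r=0}^{N-1}(tq^r-1)^2\le\frac4\mu\big(|t-1|+\mu\big)^2. \tag{3.1}$$

The inequality uses $N\sin^2\phi\le2N(1-q)\le2\mu/q^N\le4\mu$. We build a backward orbit in three stages.

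*(i) Along the axis.* For $\zeta=0$ and $t>0$ the map is $f(t)=t-\lambda\mu(t+h(t)/t)$. We have $f(0+)=-\infty$, $f(1)\ge1-2\mu$ and $f(t)\le(1-\lambda\mu)t$. Each $t'\in[0,1-2\mu)$ thus has a preimage in $(0,1)$ that is at least $t'/(1-\lambda\mu)$. Starting from $0$, finitely many backward steps lead to a point $(t_0,0)$ with $1-2\mu\le t_0<1$.

*(ii) Leaving the axis.* Put $t_1=t_0/(1-\mu)$, so that $h(t_1)\le36\mu$. Define $\zeta_1>0$ by

$$(2\lambda-1)\zeta_1^2=\delta t_1^2-\lambda h(t_1).$$

The right side is at least $\delta/2$. Moreover $\sigma(t_1,\zeta_1)=1$, so $T(t_1,\zeta_1)=(t_0,0)$.

*(iii) Escape.* We continue so that

$$1-2\mu\le t_k\le(1-2\mu)^{-k},\qquad|\zeta_k|\ge\sqrt{\delta/2}\;\lambda^{1-k}. \tag{3.2}$$

These bounds hold for $k=1$. Given the point with index $k-1$, and $\omega\in(1,1+\lambda]$, put

$$t=\frac{t_{k-1}}{1-\omega\mu},\qquad \zeta=\frac{\zeta_{k-1}}{1-\omega}.$$

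This point satisfies (3.2), and it is a preimage if $\sigma(t,\zeta)=\omega$. As $\omega\downarrow1$ we have $\sigma\to2\lambda>1$. It suffices to show that $\sigma\le1+\lambda$ at $\omega=1+\lambda$, which follows from $h(t)\le t^2+\delta\zeta^2$.

By (3.2), $|t-1|+\mu\le3\mu k(1-2\mu)^{-k}$. Also $(1-2\mu)^4\ge\lambda$ and $k^2\lambda^{k/2}\le16/(e\delta)^2$. Hence (3.1) gives

$$h(t)\le36\mu k^2\lambda^{-k/2}\le80\mu\delta^{-2}\lambda^{-k}\le\tfrac12\delta\lambda^{-k}\le2t\sqrt\delta\,|\zeta|\le t^2+\delta\zeta^2 .$$

So the orbit continues forever with $|\zeta_k|\to\infty$, and Lemma 3.1 applies.

**Corollary 3.1.** *For $m\ge2$, let $\lambda_m$ be the supremum of those $\lambda\in(0,1)$ for which some inconsistent system of $m$ linear equations has an unbounded sequence (1.3). Then*

$$\frac1{12m^2\,5000^m}\le1-\lambda_m\le\min\Big\{\frac12,\ \frac{15}{(m-1)^{1/3}}\Big\}.$$

*Proof.* Use Theorem 2.2 with $n\le m$, Example 3.1, and Example 3.2 with $N=m-1$. □

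### 3.3. Two blocks.

**Example 3.3.** *Theorem 2.2 does not extend to several blocks.* On the real line, let the first block consist of $x=1$ and $x=0$, in this order. Let the second block be $x=3$. For $1/2<\lambda<1$ and $a=2\lambda-1$, we find

$$U(t)=a^2t+2\lambda(3-a)+\frac{2\lambda a}t .$$

Here $2\lambda(3-a)\ge3$. At $t_*=-\sqrt{2\lambda/a}$ we have $U(t_*)\ge3-2\sqrt2>0$, and $U(t)\ge t+1$ for $t\le t_*$. So each $y\le0$ has a preimage $t<t_*$ with $t\le y-1$. The pole $0$ therefore has a backward orbit tending to $-\infty$.

Since $U(0-)=-\infty$, distant points of this orbit have preimages arbitrarily close to $0$. The construction in Lemma 3.1 gives unbounded superiorized sequences for every $\lambda\in(1/2,1)$.

## 4. CONCLUSION

On inconsistent linear systems, one-block ACSP with summable perturbations is bounded once $\lambda$ exceeds a threshold that depends only on the number of sets and the rank. The iterates then oscillate at a distance proportional to the noise, and their weighted mean recovers the limit of the unaccelerated method. With several blocks, consistency of each block gives boundedness for every $\lambda\in(0,1)$, while one inconsistent block can destroy it for every $\lambda\in(1/2,1)$.

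The threshold (2.1) is not claimed to be sharp, and it is much closer to $1$ than the value $0.99$ used in [2]. For fixed rank $n\ge2$, both our sufficient and our necessary conditions are polynomial in $m$. We do not know whether the exponential dependence on the rank is needed.
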